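# Optimal weight allocation in balanced trees: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Weights of least total are to be placed at the nodes of a rooted tree so that their sum (weights at least 0), or their product (weights at least 1), along each root-to-leaf path equals the demand at the leaf. Wimer (2016) stated that a bottom-up algorithm solves both problems and that the demands are best arranged monotonically. We give short proofs of the true parts of this result and counterexamples to the rest. For sums, the algorithm is optimal on every rooted tree, by a single identity. For both sums and products, monotonic order minimizes the optimal total weight on every tree whose nodes at the same level have equally many sons, including balanced binary trees. The proof consists of sorting each level. On general trees the ordering statement fails. For products, the bottom-up algorithm is not always optimal, nor is its own cost always minimized by monotonic order. We characterize the true optimum and, on balanced binary trees, approximate it in linear time for fixed accuracy and bounded demands.

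**Keywords** Weight allocation · Rooted trees · Rearrangement inequality · Clock-tree · Amplifier-tree

## 1 Motivations

A circuit placed at a node of a distribution tree affects every leaf below it. In a clock tree the circuits are delay elements, and their effects add (Kim et al. 2013). In the input network of an analog-to-digital converter they are amplifiers, and their effects multiply. In either case the designer wants a prescribed effect at each leaf with as little hardware as possible.

Wimer (2016) gave a common model for the two problems. His main result has four parts, presented as his Lemmas 1–4:

- **(A)** Under sum constraints, a linear-time bottom-up allocation $w^+$ has least total weight.
- **(B)** Under sum constraints on a balanced binary tree, monotonic order is the best assignment of demands to leaves.
- **(C)** Under product constraints, the analogous allocation $w^\bullet$ has least total weight.
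- **(D)** Under product constraints on a balanced binary tree, monotonic order is again best.

He argues (A) by contradiction and (B) by induction on the levels. The proofs of (C) and (D) are sketched by analogy, the latter with a case analysis on four leaves.

Halman and Wimer (2021) later studied sum constraints with nondecreasing nonlinear costs, proving intractability and giving an approximation scheme. Sadov (2020) studied the minimization of a sum under product constraints, on trees among other structures, without the requirement that weights be at least 1. He proved existence and uniqueness of the minimizer in that setting. We know of no other proof of (B) or (D), and of no earlier notice of the errors described next.

**The result cannot be proved in full as printed, because (C) is false.** Statement (D) is true when an assignment is judged by its least total weight, as in Wimer's abstract. It is false when an assignment is judged by the cost of $w^\bullet$, as in the formula of his Lemma 4. His remark that the ordering result extends to all rooted trees is also false.

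We prove (A) for all rooted trees (Sect. 2). We prove (B) and the true form of (D) by one sorting step, for a class of trees containing the balanced binary ones (Sects. 3 and 5). These proofs, Lemmas 1, 2 and 5, use no induction and no case analysis. Section 4, on which they do not depend, replaces (C) by a characterization of the optimum and an approximation algorithm. It does not give an exact linear-time algorithm.

The tools are standard. The allocations $w^+$ and $w^\bullet$ are Wimer's, and describing weights by potentials is familiar from weight pushing in automata (Mohri and Riley 2001). Sorting each level is in the spirit of Steiner symmetrization, whose discrete versions are discussed by Pruss (1998). Section 4 uses a Jacobi-type relaxation and the usual comparison with a random walk.

## 2 Cheapest weights under sum constraints

Let $T$ be a rooted tree with root $\rho$, whose $n$ leaves carry demands $\delta_i\ge0$. Write $\hat v$ for the parent of $v$, $S(v)$ for its set of sons, and $d(v)=|S(v)|$. The root is at level 0 and is given a fictitious parent $\hat\rho\notin T$. An *allocation* consists of weights $w(v)\ge0$ whose sum along each root-to-leaf path is the demand at that leaf. Its cost is $\Delta(w)=\sum_{v\in T}w(v)$, and the least cost is denoted by $\Delta^*$.

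The *potential* $p(v)$ is the sum of the weights from $\rho$ to $v$, inclusive, and $p(\hat\rho)=0$. Thus $w(v)=p(v)-p(\hat v)$. A function with $p(\hat\rho)=0$ is the potential of an allocation exactly when

$$p(\hat v)\le p(v)\ \text{ for all } v\in T,\qquad p \text{ equals the demand at each leaf}. \tag{1}$$

Let $m(v)$ be the smallest demand in the sub-tree rooted at $v$, and let $m(\hat\rho)=0$. Wimer's algorithm computes $m$ from the leaves upward and returns

$$w^+(v)=m(v)-m(\hat v).$$

It takes $O(|T|)$ time, which is $O(n)$ when no node has exactly one son.

For example, take the balanced binary tree with demands $4,8,1,5,3,7,2,6$. The values of $m$ on the three levels above the leaves are $(4,1,3,2)$, $(1,2)$ and $(1)$, and the cost is 22.

**Lemma 1** *Under sum constraints, $\Delta(w^+)=\Delta^*$ for every rooted tree.*

*Proof* For any allocation, collecting the coefficient of each $p(v)$ gives

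$$\Delta(w)=\sum_{v\in T}\bigl(p(v)-p(\hat v)\bigr)=\sum_{i=1}^n\delta_i-\sum_{v\text{ internal}}\bigl(d(v)-1\bigr)p(v). \tag{2}$$

Every $p$ satisfying (1) has $p\le m$, and $m$ itself satisfies (1). Since $d(v)-1\ge0$ at internal nodes, $p=m$ minimizes (2). □

## 3 Best order of the demands under sum constraints

Now let the demands $\delta_1\le\dots\le\delta_n$ be assigned to the leaves by a permutation $\pi$, and let $\Delta^*(\pi)$ be the resulting least cost. The identity $\pi^{\rm id}$ places them in nondecreasing order from left to right. Call $T$ *uniform* if any two nodes at the same level have the same number of sons. Balanced binary trees are uniform.

The idea is to sort the potentials of all levels, not only those of the leaves. For the example of Sect. 2 this gives:

| Level | Potential | Sorted potential |
|---|---|---|
| 0 | 1 | 1 |
| 1 | 1 2 | 1 2 |
| 2 | 4 1 3 2 | 1 2 3 4 |
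| 3 | 4 8 1 5 3 7 2 6 | 1 2 3 4 5 6 7 8 |

The last column is a potential for $\pi^{\rm id}$, still of cost 22. Lemma 1 then lowers the cost to 13.

**Lemma 2** *Under sum constraints on a uniform tree, $\Delta^*(\pi^{\rm id})=\min_\pi\Delta^*(\pi)$.*

*Proof* Let $p$ be the potential of any allocation for any $\pi$. Obtain $p'$ by sorting the values on each level into nondecreasing order. At the leaves, $p'$ is the assignment $\pi^{\rm id}$.

Fix a level, with nodes $v_1,\dots,v_r$ from left to right. Put $a_i=p(\hat v_i)$ and $b_i=p(v_i)$, so that $a_i\le b_i$. Let $(a_i')$ and $(b_i')$ be these two lists sorted. Every parent occurs equally often among $\hat v_1,\dots,\hat v_r$, so

$$p'(\hat v_i)=a_i',\qquad p'(v_i)=b_i'. \tag{3}$$

At least $i$ of the $b$'s are at most $b_i'$, hence so are at least $i$ of the $a$'s. Thus $a_i'\le b_i'$, and $p'$ satisfies (1). The cost of the level is unchanged, since $\sum(b_i'-a_i')=\sum(b_i-a_i)$. □

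By Lemma 1, $\Delta^*(\pi)$ is the cost of $w^+$, so this proves (B) exactly as Wimer states it.

The lemma does not extend to all rooted trees. Let the root have two sons. Give each of them two sons: a *shallow* leaf, and a node with three *deep* leaves. Take the demands $0,0,1,1,1,1,1,1$. With the zeros at the shallow leaves, (2) gives the cost $6-4=2$. However the tree is drawn, monotonic order puts both zeros in one half of it, at least one of them at a deep leaf. The least cost is then $6-3=3$. Adding chains to bring all leaves to one level changes neither value.

## 4 Cheapest weights under product constraints

From here on, demands and weights are at least 1, and the *product* along each root-to-leaf path must equal the demand. The cost is still $\sum w(v)$. The potential $p(v)$ is now the product from $\rho$ to $v$, with $p(\hat\rho)=m(\hat\rho)=1$. Allocations are again described by (1), and

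$$w(v)=\frac{p(v)}{p(\hat v)},\qquad \Delta(w)=\sum_{v\in T}\frac{p(v)}{p(\hat v)}. \tag{4}$$

Wimer's allocation is $w^\bullet(v)=m(v)/m(\hat v)$. Taking logarithms in Lemma 1 shows that it minimizes the product of all the weights. It need not minimize their sum.

**A counterexample to (C).** Let the root have two leaves, both of demand $\delta>2$. Weight $x$ at the root gives the cost $x+2\delta/x$, which is least at $x=\sqrt{2\delta}$. But $w^\bullet$ takes $x=\delta$. For $\delta=8$ it costs $8+1+1=10$, against the optimum $4+2+2=8$, and the ratio is unbounded as $\delta$ grows. For $\delta=3$ the optimal weights are irrational, so no algorithm confined to rational arithmetic can solve the problem exactly.

To find the true optimum, let $Q$ be the set of positive functions $p\le m$ that equal $m$ at the leaves and at $\hat\rho$. It contains the potentials of all allocations, but (4) may give its other members weights below 1. Define $\Phi:Q\to Q$ by

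$$\Phi p(v)=\min\Bigl\{m(v),\ \Bigl(p(\hat v)\sum_{u\in S(v)}p(u)\Bigr)^{1/2}\Bigr\}\qquad(v\text{ internal}). \tag{5}$$

The map $\Phi$ is order preserving. Moreover, if $p,q\in Q$ and $e=|\ln p-\ln q|$, then (5) gives

$$|\ln\Phi p(v)-\ln\Phi q(v)|\le\tfrac12e(\hat v)+\tfrac12\max_{u\in S(v)}e(u)\qquad(v\text{ internal}). \tag{6}$$

**Lemma 3** *Under product constraints on any rooted tree:*

1. *Every $p\in Q$ with $p\ge\Phi p$ is the potential of an allocation.*
2. *The optimal allocation is unique, and its potential $p^*$ is the only fixed point of $\Phi$.*
3. *The allocation $w^\bullet$ is optimal if and only if $w^\bullet(v)\le\sum_{u\in S(v)}w^\bullet(u)$ at every internal node $v$.*

*Proof* 1. Suppose not, and let $v$ be a deepest node with $w(v)<1$. Then $p(v)<p(\hat v)\le m(v)$, so $v$ is internal and $p(v)$ is at least the square root in (5). This says that $w(v)\ge\sum_{u\in S(v)}w(u)\ge1$, a contradiction.

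2\. The cost (4) attains its minimum on $Q$. Indeed, if the cost is at most $C$, where $C\ge1$, then every ratio in (4) is at most $C$. Hence $p\ge C^{-|T|}$, which confines $p$ to a compact subset of $Q$.

As a function of one internal value $x=p(v)$, the cost is $x/p(\hat v)+\sum_{u\in S(v)}p(u)/x$ plus a constant. On $(0,m(v)]$ this is least only at $x=\Phi p(v)$. So each minimizer on $Q$ is a fixed point and, by part 1, an allocation. The optimal allocations are therefore exactly these minimizers.

If $p\ne q$ were both fixed points, take a node $v$ nearest the root at which $e$ is largest. It is internal and $e(\hat v)<e(v)$, contradicting (6).

3\. The stated inequalities say precisely that $\Phi m=m$. □

The optimum can be approached by iterating $\Phi$, with more work spent on the upper levels. Let $N$ be the last level of $T$, and let $h(v)$ be $N$ minus the level of $v$, with $h(\hat\rho)=N+1$. A *$j$-sweep* replaces $p(v)$ by $\Phi p(v)$ simultaneously at all internal nodes with $h(v)\ge j$. A *phase* performs, for $j=1,\dots,N$ in turn, $16j^4$ such $j$-sweeps. The algorithm starts from $p=m$, that is, from $w^\bullet$.

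**Lemma 4** *Let $D$ be the largest demand and $0<\varepsilon\le1$. On any rooted tree, $O(\log(2+\varepsilon^{-1}\ln D))$ phases give an allocation of cost at most $(1+\varepsilon)\Delta^*$. Counting arithmetic operations, comparisons and square roots, a phase takes $O(n)$ operations on a balanced binary tree and $O(N^5|T|)$ in general.*

*Proof* Initially $p\ge\Phi p$ and $p\ge p^*$. A sweep produces $p'$ with $\Phi p\le p'\le p$, so $p'\ge\Phi p'$ and $p'\ge p^*$. Hence every iterate is an allocation by Lemma 3, and the error $e=\ln(p/p^*)\ge0$ never increases. Initially $e\le\ln D$.

We show that a phase halves the largest error. Let $E$ be the largest error at the start of the phase. Let $E_j$ be the largest error among nodes with $h=j$ once the $j$-sweeps are finished, and put $E_0=0$. These nodes do not change again during the phase.

Let $s_t(i)$ be the probability that a simple symmetric random walk started at $i\ge0$ avoids 0 up to time $t$. Then $s_t(0)=0$, while for $i\ge1$ we have $s_0(i)=1$ and $s_{t+1}(i)=\frac12(s_t(i-1)+s_t(i+1))$. After $t$ of the $j$-sweeps,

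$$e(v)\le E_{j-1}+E\,s_t\bigl(h(v)-j+1\bigr)\qquad\text{whenever } h(v)\ge j-1.$$

This is clear when $t=0$, when $h(v)=j-1$, and at the leaves and $\hat\rho$, where $e=0$. At the remaining nodes it follows from (6) by induction on $t$.

For even $t>0$ one has $s_t(1)=2^{-t}\binom{t}{t/2}\le t^{-1/2}$ (for the equality see Feller 1968, Chap. III). Taking $t=16j^4$ gives $E_j\le E_{j-1}+E/(4j^2)$. Thus $E_j\le\pi^2E/24\le E/2$ for all $j$.

After $k$ phases, therefore, $p^*\le p\le D^{1/2^k}p^*$. Stop as soon as $D^{1/2^k}\le1+\varepsilon$. By (4), every weight is then at most $1+\varepsilon$ times its optimal value.

Any sweep takes $O(|T|)$ operations, and a phase has $O(N^5)$ sweeps. On a balanced binary tree a $j$-sweep takes only $O(n2^{-j})$ operations, and $\sum j^42^{-j}$ converges. □

## 5 Best order of the demands under product constraints

Wimer's Lemma 4 asserts that monotonic order minimizes the cost of $w^\bullet$. Consider the balanced binary tree with demands $4^0,4^1,\dots,4^7$, an instance of his converter application. Under $w^\bullet$, the root and one node of each of the seven sibling pairs have weight 1. The other seven weights are as follows.

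| Exponents at the leaves | Level 3 | Level 2 | Level 1 | Cost of $w^\bullet$ |
|---|---|---|---|---|
| 0 1 2 3 4 5 6 7 | 4, 4, 4, 4 | 16, 16 | 256 | 312 |
| 0 1 2 4 3 5 6 7 | 4, 16, 16, 4 | 16, 64 | 64 | 192 |

So that assertion fails. For the least cost $\Delta^*(\pi)$, however, monotonic order is best. This least cost exists because the potentials satisfying (1) form a nonempty compact set.

We use the rearrangement inequality (Hardy et al. 1952, Theorem 368): among all pairings of two real lists, $\sum x_iy_i$ is least when the lists are sorted in opposite directions. It holds because exchanging $y_i$ and $y_j$ lowers the sum by $(x_i-x_j)(y_i-y_j)$.

**Lemma 5** *Under product constraints on a uniform tree, $\Delta^*(\pi^{\rm id})=\min_\pi\Delta^*(\pi)$.*

*Proof* Take the potential $p$ of any allocation for any $\pi$, and sort each level as in Lemma 2. As shown there, $p'$ satisfies (1) for $\pi^{\rm id}$. By (3) and (4), the cost of a level changes from $\sum b_i/a_i$ to $\sum b_i'/a_i'$. The list $(b_i')$ is nondecreasing and $(1/a_i')$ is nonincreasing, so the cost does not increase. □

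This lemma does not extend to all rooted trees either. Take the non-uniform tree of Sect. 3, with two demands equal to 1 and six equal to 100. Put the ones at the shallow leaves. Give weight 10 to the deep leaves and their parents, and weight 1 to all other nodes. The cost is 85. In any monotonic order, two leaves of demand 100 have a parent with $m=1$. Each of these leaves needs weight 100, so the cost exceeds 200.

## Conclusions

In terms of potentials, the sum problem on any rooted tree is solved by making every potential as large as possible. On uniform trees, sorting each level preserves feasibility and does not increase the cost, which proves the optimality of monotonic order for sums and products alike. For products, the bottom-up allocation is optimal only under the condition of Lemma 3, and in general it must be replaced by the fixed point of (5). It would be interesting to know whether the bound of Lemma 4 for balanced binary trees can be attained on all rooted trees, with $|T|$ in place of $n$.
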